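\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathrsfs,esint,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fK}{\mathfrak{K}}

\begin{document}

\title[A two-sided Pythagorean inequality]{Bregman-Wasserstein divergence: a two-sided Pythagorean inequality and the sign of curvature}
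\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kainth, Rankin and Wong proved that the Bregman-Wasserstein divergence satisfies a generalized Pythagorean inequality. We determine the size of its defect. If the primal and dual interpolations run for times $s$ and $t$, the defect is at least an explicit, dimension-free multiple of $s^2t^2\fC$, where $\fC$ is the squared distance from an explicit one-form to the exact forms. This requires no regularity of the base measure, and the constant is optimal for the quadratic generator. When the potentials are well conditioned and one endpoint is, for example, Gaussian or log-concave with bounded support, we prove a matching upper bound for all $s,t\in[0,1]$. We also characterize the case of equality. Finally, we answer the question of the same authors about the sign of the sectional curvature: in dimension at least two it is nonnegative only for quadratic generators, and for every other generator it takes all real values at every smooth positive density.
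\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Much of the usefulness of the {\it Bregman divergence}
\[
{\bf B}_\Omega(x,x')=\Omega(x)-\Omega(x')-D\Omega(x')\cdot(x-x')
\]
of a convex function $\Omega$ comes from the {\it generalized Pythagorean theorem} \cite{A16}. This identity
\begin{itemize}
\item[(i)] characterizes information projections;
\item[(ii)] drives the analysis of algorithms such as mirror descent;
\item[(iii)] expresses the flatness of the primal and dual connections.
\end{itemize}
The optimal transport cost $\B$ with ground cost ${\bf B}_\Omega$ is the {\it Bregman-Wasserstein divergence}. Its geometry was developed by Kainth, Rankin and Wong \cite{KRW}. Given a primal displacement interpolation $(\mu_s)$ and a dual displacement interpolation $(\nu_t)$ issuing from the same measure $\rho$, consider the {\it Pythagorean defect}
\begin{equation}\label{eq:defect}
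\Delta(s,t):=\B(\mu_s,\rho)+\B(\rho,\nu_t)-\B(\mu_s,\nu_t)-st\,\mathfrak g(\dot\mu_0,\dot\nu_0),
\end{equation}
where $\mathfrak g$ is Otto's metric. The {\it generalized Pythagorean inequality} \cite[Theorem 3.6]{KRW} states that $\Delta(t,t)\ge0$, with equality when the dimension $d$ is one. For $d\ge2$ it says neither how large the defect is nor when it vanishes. The inequality also led its authors to ask whether the primal and dual sectional curvatures are nonnegative \cite[Remarks 4.14--4.15]{KRW}.

Our main result is that a single number $\fC$, obtained from the two initial velocities by a linear projection, controls the defect from both sides:
\begin{equation}\label{eq:intro}
c\,s^2t^2\,\fC\le\Delta(s,t)\le C\,s^2t^2\,\fC,\qquad 0\le s,t\le1.
\end{equation}
The lower bound needs only bounds on the Hessians of the potentials. The upper bound also needs a condition on one of the endpoints $\mu_1,\nu_1$, and fails without it. Neither bound assumes that the measures are close to each other. Table \ref{tab:summary} summarizes our results.

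\begin{table}[h]
\begin{tabular}{|l|l|l|}\hline
 & {\bf In \cite{KRW}} & {\bf This paper}\\ \hline
Lower bound & $\Delta(t,t)\ge0$ & $\Delta(s,t)\ge c\,s^2t^2\fC$ (Section \ref{sec:lower})\\ \hline
Upper bound & none & $\Delta(s,t)\le Cs^2t^2\fC$ (Section \ref{sec:upper})\\ \hline
Equality & holds if $d=1$ & pointwise criterion (Section \ref{sec:equality})\\ \hline
Sign of curvature & open for $d\ge2$ & determined (Section \ref{sec:curvature})\\ \hline
\end{tabular}
\medskip
\caption{\footnotesize Comparison with \cite{KRW}. The hypotheses are stated in Theorem \ref{thm:main}, Proposition \ref{prop:equality} and Theorem \ref{thm:curvature}.}\label{tab:summary}
\end{table}

\subsection{Outline}
In Section \ref{sec:defect} we write the defect as a maximum over couplings of $\rho$ with itself and define $\fC$.

In Section \ref{sec:main} we prove \eqref{eq:intro} (Theorem \ref{thm:main}). We also show that $st\sqrt{\fC}$ is the order of the $L^2$ error made when the optimal map from $\mu_s$ to $\nu_t$ is replaced by the map that passes through $\rho$. The main step is a rigidity estimate for compositions of three convex gradients (Lemma \ref{lem:rigidity}). We then treat the case of equality (Proposition \ref{prop:equality}).

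In Section \ref{sec:curvature} we answer the question about curvature (Theorem \ref{thm:curvature}). Section \ref{sec:conclusion} lists what remains open, and two technical lemmas are proved in Appendix \ref{sec:appendix}.

\subsection{Related literature}
For $\Omega=\frac12|x|^2$, the quantity $3\fC$ is the numerator of the sectional curvature computed by Otto \cite{O01} and Lott \cite{L08}. Sturm \cite{S26} recently recovered their formula, at absolutely continuous measures on $\R^d$, from the fourth order behavior of the Wasserstein distance. This concerns the limit $s,t\to0$, whereas \eqref{eq:intro} holds for all times and for non-quadratic generators. L\'eger, Todeschi and Vialard \cite{LTV} proved that nonnegative cross-curvature passes from a ground cost, such as a Bregman divergence, to its transport cost. The separate convexity of $\Delta$ in Lemma \ref{lem:defect} reflects this phenomenon, which goes back to the generalized geodesics of \cite{AGS08}. Their inequality is one-sided and has no remainder term.

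In the quadratic case $2\Delta(1,1)$ is the error in the squared distance made by {\it linearized optimal transport}, and it is a {\it Monge gap} in the sense of \cite{UC23}. H\"older-type bounds for linearized transport are given in \cite{DM,MC}. The link between vanishing error ({\it compatibility}) and commuting Jacobians is known \cite{KKCM,PZ20}, and Proposition \ref{prop:equality} extends it to the Bregman setting.

Our proofs borrow three ideas. Lowering a transport cost by moving along the divergence-free part of a map is due to Angenent, Haker and Tannenbaum \cite{AHT03}, following Brenier's polar factorization \cite{B91}. Bounding increments by maximal functions is standard in Sobolev theory, see Haj\l asz \cite{H96}. The algebraic fact behind our rigidity estimate is an observation of Wigner \cite{W63}.

\medskip
\noindent{\it Notations.} We write $D$ and $D^2$ for Euclidean derivatives, $\dd$ for the exterior derivative, $|Q|$ for Lebesgue measure and $\fint_Q$ for the average over $Q$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. Symmetric matrices are ordered as quadratic forms.

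\section{The Pythagorean defect}\label{sec:defect}
We first recall the setting of \cite{KRW} and then introduce the two quantities to be compared.

\subsection{Bregman geometry and displacement interpolations}\label{sec:setting}
Let $\X\subset\R^d$ be open and convex. Let $\Omega:\X\to\R$ be a {\it regular Bregman generator}: it is smooth, $D^2\Omega>0$, and $\Y=D\Omega(\X)$ is convex. Let $\Omega^*$ be its Legendre transform. The {\it Bregman manifold} $\M$ has the global coordinates $x:\M\to\X$ and $y=D\Omega(x):\M\to\Y$, and the metric $g$ whose matrix in the coordinates $x$ is $G=D^2\Omega(x)$. The primal and dual connections $\nabla$ and $\nabla^*$ are the flat connections of $x$ and $y$. For $\mu\in\mathcal P(\M)$ put $\mu^\X=x_\#\mu$ and $\mu^\Y=y_\#\mu$. Then
\[
\B(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\big(\Omega(x_p)+\Omega^*(y_q)-x_p\cdot y_q\big)\,\dd\pi(p,q).
\]

Fix $\rho\in\mathcal P(\M)$ with support $S\subset\M$, and smooth convex functions $h$ on $\Y$ and $f$ on $\X$ with $Dh(\Y)\subset\X$ and $Df(\X)\subset\Y$. For $s,t\in[0,1]$ let
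\[
h_s=(1-s)\Omega^*+sh,\quad f_t=(1-t)\Omega+tf,\quad X_s=Dh_s(y),\quad Y_t=Df_t(x).
\]
The {\it primal} and {\it dual displacement interpolations} are given by $\mu_s^\X=(X_s)_\#\rho$ and $\nu_t^\Y=(Y_t)_\#\rho$. We have $X_s=x+sa$ and $Y_t=y+tb$, where $a=X_1-x$ and $b=Y_1-y$. The initial velocities are the gradients of $\phi=(h-\Omega^*)(y)$ and $\psi=(f-\Omega)(x)$, and $\mathfrak g(\dot\mu_0,\dot\nu_0)=\int a\cdot b\,\dd\rho$.

So that the terms of \eqref{eq:defect} are finite, we assume throughout that
\[
x,\ y,\ X_1,\ Y_1\in L^2(\rho),\qquad \Omega(X_1),\ \Omega^*(Y_1)\in L^1(\rho).
\]
A differentiable convex function $\chi$ satisfies $D\chi(z_0)\cdot(z-z_0)\le\chi(z)-\chi(z_0)\le D\chi(z)\cdot(z-z_0)$. Hence $h_s(y)$ and $f_t(x)$ are $\rho$-integrable. By convexity, so are $\Omega(X_s)$ and $\Omega^*(Y_t)$. We do not assume that $\rho$ has a density.

\subsection{Defect and circulation: first properties}
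For $\pi\in\Pi(\rho,\rho)$ put
\[
\Lambda_\pi(s,t)=\int X_s(p)\cdot Y_t(q)\,\dd\pi(p,q)-\int X_s\cdot Y_t\,\dd\rho.
\]
This is affine in each of $s$ and $t$. Since the two marginals of $\pi$ agree,
\begin{equation}\label{eq:axes}
\Lambda_\pi(s,0)=-\int{\bf B}_{h_s}(y_q,y_p)\,\dd\pi,\qquad
\Lambda_\pi(0,t)=-\int{\bf B}_{f_t}(x_p,x_q)\,\dd\pi.
\end{equation}

\begin{lemma}[Variational form of the defect]\label{lem:defect}
We have
\[
\Delta(s,t)=\max_{\pi\in\Pi(\rho,\rho)}\Lambda_\pi(s,t).
\]
A coupling $\pi$ is a maximizer if and only if the law of $(X_s(p),Y_t(q))$ under $\pi$ is optimal for the quadratic cost. In particular, $\Delta$ is nonnegative, continuous and separately convex on $[0,1]^2$.
\end{lemma}
\begin{proof}
Disintegrating $\rho$ with respect to $X_s$ and to $Y_t$, we see that every coupling of $\mu_s^\X$ and $\nu_t^\Y$ is the law of $(X_s(p),Y_t(q))$ under some $\pi\in\Pi(\rho,\rho)$. This gives the existence and the description of the maximizers, as well as
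\[
\B(\mu_s,\nu_t)=\int\big(\Omega(X_s)+\Omega^*(Y_t)-X_s\cdot Y_t\big)\dd\rho-\max_\pi\Lambda_\pi(s,t).
\]
By \eqref{eq:axes} the maximum is zero when $st=0$. Apply the formula at $(s,0)$, $(0,t)$ and $(s,t)$ and use $\Omega(x)+\Omega^*(y)=x\cdot y$. The three integrals combine to $\int(X_s-x)\cdot(Y_t-y)\,\dd\rho=st\,\mathfrak g(\dot\mu_0,\dot\nu_0)$, which proves the identity. The last assertion holds because $\Lambda_\pi=0$ for the diagonal coupling, and the $\Lambda_\pi$ are separately affine with uniformly bounded coefficients.
\end{proof}

An optimal map is a gradient, so we expect the defect to be small when the one-form $X_s\cdot\dd Y_t$ is nearly exact. Since $\dd\psi=b\cdot\dd x$, we have
\begin{equation}\label{eq:form}
X_s\cdot\dd Y_t=\dd W_{s,t}+st\,\omega,
\end{equation}
where $\omega:=a\cdot\dd b$ and $W_{s,t}:=h_s(y)+t(x\cdot b-\psi)\in L^1(\rho)$.

\begin{definition}[Circulation]
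The {\it circulation} of the two interpolations is
\[
\fC:=\inf\Big\{\int|\omega-\dd w|_g^2\,\dd\rho\ :\ w\in C^\infty(\M)\text{ bounded}\Big\}.
\]
\end{definition}

Suppose $\omega\in L^2(\rho)$. The truncations $n\tanh(w/n)$ show that we may instead take the infimum over all smooth $w$ with $\dd w\in L^2(\rho)$. By orthogonal projection there is then a vector field $v$ such that, for all such $w$,
\begin{equation}\label{eq:v}
\int\dd w(v)\,\dd\rho=0,\qquad \int\omega(v)\,\dd\rho=\int|v|_g^2\,\dd\rho=\fC.
\end{equation}

\begin{remark}
The vector field corresponding to $\omega$ under $g$ is $\nabla^*_{\grad\phi}\grad\psi$. Thus $v$ is the divergence-free part of the dual covariant derivative of one initial velocity along the other.
\end{remark}

\section{Two-sided Pythagorean inequality}\label{sec:main}
In this section we state the main theorem, prove its two halves, and then study the case of equality.

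\subsection{Definitions and statement}

\begin{definition}[Conditioned potentials]
Let $L\ge1$. The potentials are {\it $L$-conditioned} if the eigenvalues of $D^2\Omega$ and $D^2f$ on the convex hull of $x(S)$, and those of $D^2\Omega^*$ and $D^2h$ on the convex hull of $y(S)$, lie in $[L^{-1},L]$.
\end{definition}

For any generator, this holds with some $L$ if $S$ is compact and $D^2f,D^2h>0$.

\begin{definition}[Round measure]\label{def:round}
Let $\theta\ge1$. A probability measure on $\R^d$ is {\it $\theta$-round} if it has a density between $\theta^{-1}\varrho$ and $\theta\varrho$, where $\varrho$ is a log-concave function whose nonempty level sets $K_\ell=\{\varrho\ge\ell\}$, $\ell>0$, are bounded and satisfy $(\diam K_\ell)^d\le\theta|K_\ell|$.
\end{definition}

\begin{example}
Nondegenerate Gaussians are round. So is a density $e^{-V}$ with $0<\lambda_0I\le D^2V\le\lambda_1I$, because each level set lies between two balls whose radii have ratio $\sqrt{\lambda_1/\lambda_0}$. Every log-concave density $\sigma$ with bounded support is round: take $\varrho=\min(\sigma,\ell_0)$ with $\ell_0>0$ small. Roundness survives multiplication of the density by a measurable function bounded away from $0$ and $\infty$.
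\end{example}

\begin{theorem}[Two-sided Pythagorean inequality]\label{thm:main}
Consider the setting of Section \ref{sec:setting}.
\begin{itemize}
\item[(i)] Let $\alpha,\beta,\kappa>0$. Suppose that $D^2h(y)\le\alpha D^2\Omega^*(y)$ and $D^2f(x)\le\beta D^2\Omega(x)$ on $S$, and that $G(q)\le\kappa G(p)$ for $p,q\in S$. Then $\fC<\infty$ and, for all $s,t\in[0,1]$,
\begin{equation}\label{eq:lower}
\Delta(s,t)\ge\frac{s^2t^2\,\fC}{2\sqrt\kappa\,(1-s+s\alpha)(1-t+t\beta)}.
\end{equation}
\item[(ii)] Suppose that the potentials are $L$-conditioned and that $\mu_1^\X$ or $\nu_1^\Y$ is $\theta$-round. Then there is $C=C(d,L,\theta)$ such that, for all $s,t\in[0,1]$,
\begin{equation}\label{eq:twosided}
\frac{1}{2L^5}\,s^2t^2\,\fC\le\Delta(s,t)\le Cs^2t^2\,\fC.
\end{equation}
Moreover, the Brenier map $R_{s,t}$ from $\mu_s^\X$ to $\nu_t^\Y$ exists and satisfies
\begin{equation}\label{eq:maps}
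C^{-1}s^2t^2\,\fC\le\int|R_{s,t}(X_s)-Y_t|^2\,\dd\rho\le Cs^2t^2\,\fC.
\end{equation}
\item[(iii)] If the potentials are $L$-conditioned and $\rho^\X$ is $\theta$-round, then \eqref{eq:twosided} and \eqref{eq:maps} hold whenever $st\le1/C$, for some $C=C(d,L,\theta)$.
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of (i) hold with some constants whenever $S$ is compact. In general, let $\rho'$ be the normalized restriction of $\rho$ to a compact set $S'$ of positive mass. Extending couplings by the diagonal outside $S'$, we see that the defect at $\rho$ is at least $\rho(S')$ times the defect at $\rho'$. So (i) supplies a remainder term without any global bound on the Hessians.
\end{remark}

\begin{example}[Linearized optimal transport]
For $\Omega=\frac12|x|^2$ on $\R^d$ and $s=t=1$, part (ii) says that
\[
\|Dh-Df\|_{L^2(\rho)}^2-\mathscr W_2^2(\mu_1,\nu_1)\ \asymp\ \inf_w\int|D^2f\,Dh-Dw|^2\,\dd\rho,
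\]
where $\mathscr W_2$ is the $2$-Wasserstein distance and the implied constants depend on $d,L,\theta$.
\end{example}

\subsection{The lower bound}\label{sec:lower}
We build a competitor in Lemma \ref{lem:defect} by moving mass along the field $v$ of \eqref{eq:v}. As $v$ is only square integrable, we use the stationary case of the {\it superposition principle} \cite[Theorem 8.2.1]{AGS08}. It states the following. Let $m\in\mathcal P(\R^n)$, and let $V\in L^2(m;\R^n)$ be a Borel field with $\int D\chi\cdot V\,\dd m=0$ for all $\chi\in C_c^\infty(\R^n)$. Then for each $\tau>0$ there is a random absolutely continuous curve $(Z_r)_{0\le r\le\tau}$ such that $Z_r$ has law $m$ for every $r$ and, almost surely, $\dot Z_r=V(Z_r)$ for a.e.~$r$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Write $\alpha_s=1-s+s\alpha$ and $\beta_t=1-t+t\beta$. On $S$ we have
\[
0\le G^{1/2}D^2h_s\,G^{1/2}\le\alpha_sI,\qquad 0\le G^{-1/2}D^2f_t\,G^{-1/2}\le\beta_tI.
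\]
Since $\dd X_s=D^2h_s\,G\,\dd x$ and $\dd Y_t=D^2f_t\,\dd x$, tangent vectors $e$ at $p\in S$ and $e'$ at $q\in S$ satisfy
\[
|G(p)^{1/2}\dd X_s(e)|\le\alpha_s|e|_g,\qquad |G(q)^{-1/2}\dd Y_t(e')|\le\beta_t|e'|_g.
\]
Together with $G(q)\le\kappa G(p)$ this gives
\begin{equation}\label{eq:cross}
|\dd X_s(e)\cdot\dd Y_t(e')|\le\sqrt\kappa\,\alpha_s\beta_t\,|e|_g|e'|_g.
\end{equation}
Also $G$ and $G^{-1}$ are bounded on $S$, and hence so are $\dd X_s$ and $\dd Y_t$ for all $s,t$. Therefore $\omega$ and $X_s\cdot\dd Y_t$ belong to $L^2(\rho)$. Thus $\fC<\infty$, and \eqref{eq:form} and \eqref{eq:v} yield
\begin{equation}\label{eq:first}
\int X_s\cdot\dd Y_t(v)\,\dd\rho=st\,\fC.
\end{equation}

We may assume $st>0$. Consider the embedding $J=(x,X_s,Y_t):\M\to\R^{3d}$. Let $m=J_\#\rho$ and $V(J(p))=\dd J(v(p))$, with $V=0$ off $J(\M)$. Then $V\in L^2(m)$. For $\chi\in C_c^\infty(\R^{3d})$, the choice $w=\chi\circ J$ in \eqref{eq:v} gives $\int D\chi\cdot V\,\dd m=0$. Let $(Z_r)_{0\le r\le\tau}$ be given by the superposition principle, and let $\xi_r,\eta_r\in\R^d$ be its second and third blocks. For each $r$ we have almost surely $Z_r=J(p_r)$, where $p_r$ has law $\rho$.

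Take for $\pi$ the law of $(p_0,p_\tau)$. By Lemma \ref{lem:defect} and Fubini's theorem,
\begin{align*}
\Delta(s,t)&\ge\E[\xi_0\cdot(\eta_\tau-\eta_0)]\\
&=\int_0^\tau\E[\xi_r\cdot\dot\eta_r]\,\dd r-\int_0^\tau\!\!\int_0^r\E[\dot\xi_{r'}\cdot\dot\eta_r]\,\dd r'\dd r.
\end{align*}
The first integrand equals $st\,\fC$ by \eqref{eq:first}. The second is at most $\sqrt\kappa\,\alpha_s\beta_t\fC$ by \eqref{eq:cross} and the Cauchy-Schwarz inequality. Hence
\[
\Delta(s,t)\ge\Big(\tau st-\frac{\tau^2}2\sqrt\kappa\,\alpha_s\beta_t\Big)\fC,
\]
and $\tau=st/(\sqrt\kappa\,\alpha_s\beta_t)$ gives \eqref{eq:lower}.
\end{proof}

\begin{example}[Sharpness]\label{eg:sharp}
Let $\Omega=\frac12|x|^2$ on $\R^2$, so that $\kappa=1$, and let $\rho=N(0,I)$. Let $Dh(y)=Hy$ and $Df(x)=Fx$, where $H=\alpha I-\epsilon P$, $F=\beta I-\epsilon P'$, $\epsilon>0$ is small, and $P,P'$ are orthogonal projections which do not commute. Put $k=(HF-FH)_{12}\ne0$.

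Symmetric linear fields are gradients, and antisymmetric ones are orthogonal to all gradients. Hence $\fC=k^2/2$. The cross-covariances of couplings of $\rho$ with itself are the contractions, so the maximum of $\int X_s(p)\cdot Y_t(q)\,\dd\pi$ is the sum of the singular values of $T=D^2h_sD^2f_t$. Since $\det T>0$, this sum is $((\tr T)^2+(T_{12}-T_{21})^2)^{1/2}$. For $st>0$ we obtain
\[
\frac{\Delta(s,t)}{s^2t^2\fC}=\frac{2}{\sqrt{(\tr T)^2+s^2t^2k^2}+\tr T}\longrightarrow\frac1{2\alpha_s\beta_t}\quad\text{as }\epsilon\to0.
\]
Thus, when $\kappa=1$, the constant in \eqref{eq:lower} is optimal for every $\alpha,\beta>0$ and every $s,t\in(0,1]$.
\end{example}

\subsection{The upper bound}\label{sec:upper}
The difficulty is that the map $X_1\mapsto Y_1$ need not be monotone, so it cannot be treated as a perturbation of the identity. We use instead that it is a composition of three convex gradients, $X_1\mapsto y\mapsto x\mapsto Y_1$.

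\begin{lemma}[Wigner \cite{W63}]\label{lem:wigner}
If a product $T=T_3T_2T_1$ of three symmetric positive definite matrices is symmetric, then it is positive definite.
\end{lemma}
\begin{proof}
The symmetric matrix $T_1^{-1/2}TT_1^{-1/2}$ is similar to $TT_1^{-1}=T_3T_2$, which has positive eigenvalues.
\end{proof}

We need a nonlinear and stable form of this fact. An {\it $L$-chain} on an open convex set $K$ consists of smooth maps $P_0=\mathrm{Id},P_1,P_2,P_3:K\to\R^d$ such that, for $i=0,1,2$, the form $P_i\cdot\dd P_{i+1}$ is closed and
\begin{equation}\label{eq:chain}
[P_i]\cdot[P_{i+1}]\ge L^{-1}|[P_i]|^2,\qquad |[P_{i+1}]|\le L|[P_i]|.
\end{equation}
Here $[P]$ denotes the increment of $P$ between an arbitrary pair of points.

Given distinct points $z,z'$ at distance $r$, call a convex set $Q$ {\it admissible} if $\{z,z'\}\subset Q\subset\overline B(z,r)$ and $|Q|\ge r^d/\theta$. For a function $E\ge0$ put
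\[
\A_Q(E)=\sup\Big\{\fint_{\zeta+\tau(Q-\zeta)}E\ :\ \zeta\in\{z,z'\},\ 0<\tau\le1\Big\}.
\]
For a continuous vector field $V$ with $\A_Q(|V|)<\infty$, let $I_Q(V)$ be the average over $e\in Q$ of the line integral of $V$ along the broken line from $z$ through $e$ to $z'$. Both segments have length at most $2r$. So, by Fubini's theorem,
\begin{equation}\label{eq:line}
|I_Q(V)|\le4r\,\A_Q(|V|),\qquad I_Q(Du)=u(z')-u(z).
\end{equation}
The next two lemmas are proved in Appendix \ref{sec:appendix}.

\begin{lemma}[Rigidity of three convex gradients]\label{lem:rigidity}
There is $C=C(d,L,\theta)$ with the following property. Let $(P_i)$ be an $L$-chain on $K$, let $U=P_3$, and let $Q\subset K$ be admissible for $z,z'$. Then every $u\in C^1(K)$ satisfies
\[
U(z)\cdot(z'-z)\le u(z')-u(z)-\frac{r^2}{4L^3}+Cr\,\A_Q(|U-Du|).
\]
\end{lemma}

\begin{lemma}[Maximal inequality for round measures]\label{lem:maximal}
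Let $m$ be $\theta$-round, let $K$ be the interior of its support, and let $0\le E\in L^2(m)$. There is a Borel function $E^\sharp:K\to[0,\infty]$ with $\|E^\sharp\|_{L^2(m)}\le C(d,\theta)\|E\|_{L^2(m)}$ such that any distinct $z,z'\in K$ have an admissible set $Q\subset K$ with
\[
\A_Q(E)\le E^\sharp(z)+E^\sharp(z').
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Below, $c$ and $C$ denote positive constants depending only on $d,L,\theta$. The lower bound in \eqref{eq:twosided} follows from part (i) with $\alpha=\beta=\kappa=L^2$.

Integrating the Hessians along segments, we find that increments between two points of $S$ satisfy
\begin{equation}\label{eq:increments}
[X_s]=\bar H_s[y],\qquad [y]=\bar G[x],\qquad [Y_t]=\bar F_t[x],
\end{equation}
where the three matrices are symmetric with eigenvalues in $[L^{-1},L]$. So the lengths of these increments agree up to a factor $L^3$. For $\pi\in\Pi(\rho,\rho)$ put $\delta^2=\int|x_p-x_q|^2\dd\pi$. We will show that
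\begin{equation}\label{eq:key}
\Lambda_\pi(s,t)\le-c\,\delta^2+Cst\,\delta\sqrt{\fC}
\end{equation}
for all $s,t$ in case (ii), and for $st\le1/C$ in case (iii).

Exchanging the primal and dual roles replaces $\omega$ by $b\cdot\dd a=\dd(a\cdot b)-\omega$. This form is also in $L^2(\rho)$, so $\fC$ is unchanged. Hence we may assume that $m=(X_j)_\#\rho$ is $\theta$-round, with $j=1$ in case (ii) and $j=0$ in case (iii). Let $K$ be the interior of the support of $m$. It is convex and $m(K)=1$.

\smallskip
{\it Step 1: $X_j$ is a coordinate on $K$.} The set $X_j(S)\cap K$ is dense in $K$. By \eqref{eq:increments}, the map $X_j(p)\mapsto y_p$ extends from it to a bi-Lipschitz map $\eta:K\to\overline{y(S)}$. By invariance of domain $\eta(K)$ is open. It therefore lies in the interior of $\overline\Y$, which is $\Y$, and so $\eta(K)\subset y(S)$. By continuity $Dh_j\circ\eta=\mathrm{Id}$, and $\eta$ is smooth by the inverse function theorem. Thus $\mathsf p=y^{-1}\circ\eta:K\to S$ is smooth and $X_j\circ\mathsf p=\mathrm{Id}$. We have $|\dd\mathsf p|\le C$, and $\mathsf p_\#m=\rho$ because $X_j$ is injective on $S$.

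\smallskip
{\it Step 2: the corner $s=t=1$.} Let $w$ be bounded and smooth with $\dd w\in L^2(\rho)$, and put
\[
u=(X_1\cdot Y_1-W_{1,1}-w)\circ\mathsf p\in L^1(m).
\]
By \eqref{eq:form}, $\dd u-\mathsf p^*(Y_1\cdot\dd X_1)=\mathsf p^*(\omega-\dd w)$. Let $E$ be the Euclidean norm of this form. Then $\|E\|_{L^2(m)}\le C\|\omega-\dd w\|_{L^2(\rho)}$. For distinct $z,z'\in K$ write $q=\mathsf p(z)$ and $p=\mathsf p(z')$, and take $E^\sharp$ and $Q$ from Lemma \ref{lem:maximal}. We claim that
\begin{equation}\label{eq:pointwise}
Y_1(q)\cdot(X_1(p)-X_1(q))\le u(z')-u(z)+\gamma r^2+Cr\big(E^\sharp(z)+E^\sharp(z')\big),
\end{equation}
with $\gamma=-1/(4L^3)$ if $j=1$, and $\gamma=C$ if $j=0$.

If $j=1$, the maps $(X_1,y,x,Y_1)\circ\mathsf p$ form an $L$-chain. Indeed, \eqref{eq:chain} follows from \eqref{eq:increments}, and
\[
X_1\cdot\dd y=\dd(h(y)),\quad y\cdot\dd x=\dd(\Omega(x)),\quad x\cdot\dd Y_1=\dd(x\cdot Y_1-f(x)).
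\]
Since $E=|U-Du|$, the claim follows from Lemma \ref{lem:rigidity}. If $j=0$, the function $u-Y_1(q)\cdot(X_1\circ\mathsf p)$ has gradient of norm at most $E+Cr$ on $Q$, and the claim follows from \eqref{eq:line}.

Now integrate \eqref{eq:pointwise} against $\pi$. The left side gives $\Lambda_\pi(1,1)$, and the terms involving $u$ cancel. Apply the Cauchy-Schwarz inequality and take the infimum over $w$. We get
\begin{equation}\label{eq:corner}
\Lambda_\pi(1,1)\le
\begin{cases}
-c\,\delta^2+C\delta\sqrt{\fC}&\text{if }j=1,\\
\phantom{-}C\delta^2+C\delta\sqrt{\fC}&\text{if }j=0.
\end{cases}
\end{equation}

\smallskip
{\it Step 3: interpolation.} By \eqref{eq:axes} and strong convexity, $\Lambda_\pi\le-c\,\delta^2$ at the other three corners of $[0,1]^2$. Since $\Lambda_\pi$ is separately affine, $\Lambda_\pi(s,t)$ is a convex combination of the four corner values in which $(1,1)$ has weight $st$. So \eqref{eq:corner} gives \eqref{eq:key} if $j=1$. If $j=0$, the coefficient of $\delta^2$ is $-c(1-st)+Cst$, which is at most $-c/2$ for small $st$. This proves \eqref{eq:key}.

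\smallskip
{\it Step 4: conclusion.} Let $\pi$ be a maximizer in Lemma \ref{lem:defect}. Then
\[
\frac{s^2t^2\fC}{2L^5}\le\Delta(s,t)\le-c\,\delta^2+Cst\,\delta\sqrt{\fC}.
\]
It follows that $c\,st\sqrt{\fC}\le\delta\le Cst\sqrt{\fC}$, and then that $\Delta(s,t)\le Cs^2t^2\fC$.

By \eqref{eq:increments}, $\mu_s^\X$ is a bi-Lipschitz image of a round measure, so it is absolutely continuous. By Brenier's theorem \cite{B91}, \cite[Theorem 2.12]{V03}, the optimal coupling of $\mu_s^\X$ and $\nu_t^\Y$ is unique and is induced by a map $R_{s,t}$. Hence $Y_t(q)=R_{s,t}(X_s(p))$ for $\pi$-a.e.~$(p,q)$. The integral in \eqref{eq:maps} thus equals $\int|Y_t(q)-Y_t(p)|^2\dd\pi$, which is comparable to $\delta^2$ by \eqref{eq:increments}.
\end{proof}

The next two examples explain the hypotheses on the measures. In both, $\Omega=\frac12|x|^2$ on $\R^2$.

\begin{example}[The restriction on $st$ in (iii) is needed]\label{eg:disc}
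Let $\rho$ be uniform on the closed unit disc, and let $e,e'$ be unit vectors with $0<e\cdot e'<1$. Choose $\ell<1$ so that the caps $\{e\cdot x\ge\ell\}$ and $\{e'\cdot x\ge\ell\}$ of the disc are disjoint. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,\ell]$ and $\chi'(1)=1$. Put
\[
h(y)=\tfrac12|y|^2+n\chi(e\cdot y),\qquad f(x)=\tfrac12|x|^2+n\chi(e'\cdot x).
\]
These potentials are $L$-conditioned for some $L$. On the disc $a$ and $b$ have disjoint supports, so $\fC=0$. However, between the points $e$ and $e'$,
\[
[X_1]\cdot[Y_1]=(e-e'+ne)\cdot(e-e'-ne')<0
\]
for large $n$. The support of $(X_1,Y_1)_\#\rho$ is then not monotone, so $\Delta(1,1)>0$.
\end{example}

\begin{example}[Log-concavity alone gives no uniform constant]
Let $Dh(y)=Hy$ and $Df(x)=Fx$, where $H,F$ are fixed positive definite matrices with $He_1\cdot Fe_1<0$. Let $\rho=N(0,\mathrm{diag}(1,\epsilon))$, so that all the measures are Gaussian. Up to an exact form, $\omega$ is a constant multiple of $x^2\,\dd x^1$, where $x^1,x^2$ are the coordinates. Hence $\fC=O(\epsilon)$. But the coupling $x_q=-x_p$ gives $\Delta(1,1)\ge-2He_1\cdot Fe_1-O(\epsilon)$.
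\end{example}

\subsection{The case of equality}\label{sec:equality}
Under the hypotheses of Theorem \ref{thm:main}(ii), the defect vanishes at one pair of positive times if and only if $\fC=0$, and then it vanishes at all times. For measures of full support this persists without bounds on the Hessians. Recall that $\Omega$ is of {\it Legendre type} if $|D\Omega|\to\infty$ at each boundary point of $\X$.

\begin{proposition}[Equality in the Pythagorean inequality]\label{prop:equality}
Suppose that $\Omega$ is of Legendre type and $S=\M$. The following are equivalent:
\begin{itemize}
\item[(a)] $\Delta(s,t)=0$ for some $s,t\in(0,1]$;
\item[(b)] $\Delta(s,t)=0$ for all $s,t\in[0,1]$;
\item[(c)] the matrix $D^2\Omega(x)\,D^2h(y)\,D^2f(x)$ is symmetric everywhere on $\M$.
\end{itemize}
\end{proposition}
\begin{proof}
We use two facts from \cite[Lemma 26.2 and Theorem 26.5]{R70}. First, the conjugate of a function of Legendre type is of Legendre type, and the range of its gradient is open and convex. Second, the boundary condition is equivalent to inward directional derivatives tending to $-\infty$ along segments ending on the boundary, so it is preserved when a smooth convex function is added. Hence, for $s<1$, $h_s$ is of Legendre type and $X_s$ is a diffeomorphism onto an open convex set.

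On that set let $U=Y_t\circ X_s^{-1}$. Its Jacobian $DU=D^2f_t\,G^{-1}(D^2h_s)^{-1}$ is congruent to
\[
G\,D^2h_s\,D^2f_t=(1-s)D^2f_t+s(1-t)\,G\,D^2h\,G+st\,G\,D^2h\,D^2f.
\]
So, when $st>0$, condition (c) holds if and only if $DU$ is everywhere symmetric.

Assume (a). By separate convexity we may take $s<1$. The coupling $(\mathrm{Id},U)_\#\mu_s^\X$ is optimal, so its support lies in the subdifferential of a convex function \cite[Theorem 2.12]{V03}. This support contains the graph of $U$. As $U$ is continuous, it is the gradient of that function, and (c) follows.

Assume (c), and let $0<s,t<1$. Then $DU$ is symmetric, hence positive definite by Lemma \ref{lem:wigner}. Since its domain is convex, $U$ is a convex gradient and is therefore optimal. Thus $\Delta(s,t)=0$, and (b) follows by continuity. Clearly (b) implies (a).
\end{proof}

\section{Sign of the sectional curvature}\label{sec:curvature}
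In the quadratic case, the sign of the defect reflects the sign of the sectional curvature. We now show that this link is lost for every other generator.

Let $\rho$ have a smooth positive density. Write $\langle\cdot,\cdot\rangle_\rho$ for the $L^2(\rho)$ inner product of vector fields on $(\M,g)$. Let $\Pi_\rho$ be the orthogonal projection onto the closure of $\{\grad\chi:\chi\in C_c^\infty(\M)\}$, and let $N_\rho=I-\Pi_\rho$. For linearly independent $\phi_1,\phi_2\in C_c^\infty(\M)$ put $\Phi_i=\grad\phi_i$ and $A_{ij}=N_\rho(\nabla_{\Phi_i}\Phi_j)$. By \cite[Lemma C.1]{KRW} and the flatness of $\nabla$, the primal sectional curvature at $\rho$ is
\begin{equation}\label{eq:sec}
\fK(\phi_1,\phi_2)=\frac{2\|A_{12}\|_\rho^2-\langle A_{12},A_{21}\rangle_\rho-\langle A_{11},A_{22}\rangle_\rho}{\|\Phi_1\|_\rho^2\|\Phi_2\|_\rho^2-\langle\Phi_1,\Phi_2\rangle_\rho^2}.
\end{equation}
The dual curvature $\fK^*$ is obtained by replacing $\nabla$ with $\nabla^*$. The calculus in \cite{KRW} is formal, but the right side of \eqref{eq:sec} is well defined and we use nothing else.

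\begin{theorem}[Curvature dichotomy]\label{thm:curvature}
Let $d\ge2$ and let $\rho$ have a smooth positive density.
\begin{itemize}
\item[(i)] If $\Omega$ is a quadratic polynomial, then $\fK=\fK^*\ge0$.
\item[(ii)] Otherwise, for every $k\in\R$ there are $\phi_1,\phi_2\in C_c^\infty(\M)$ with
\[
\fK(\phi_1,\phi_2)=\fK^*(\phi_1,\phi_2)=k.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is due to Otto and Lott \cite{O01,L08}: here $A_{ii}=0$ and $A_{21}=-A_{12}$. We prove (ii) using potentials with disjoint supports.

\smallskip
{\it Step 1: disjoint supports.} In this case $A_{12}=A_{21}=0$. Let $\Theta_i=\nabla^*_{\Phi_i}\Phi_i-\nabla_{\Phi_i}\Phi_i$. In primal coordinates,
\[
\Theta_i=G^{-1}D^3\Omega(\Phi_i,\Phi_i,\cdot).
\]
The average of $\nabla$ and $\nabla^*$ is the Levi-Civita connection $\overline\nabla$, and $\overline\nabla_{\Phi_i}\Phi_i=\frac12\grad|\Phi_i|_g^2$ is annihilated by $N_\rho$. So $A_{ii}=-\frac12N_\rho\Theta_i$, with the opposite sign for the dual connection. Since $\langle\Theta_1,\Theta_2\rangle_\rho=0$, we obtain
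\begin{equation}\label{eq:disjoint}
\fK(\phi_1,\phi_2)=\fK^*(\phi_1,\phi_2)=\frac{\langle\Pi_\rho\Theta_1,\Pi_\rho\Theta_2\rangle_\rho}{4\|\Phi_1\|_\rho^2\|\Phi_2\|_\rho^2}.
\end{equation}

\smallskip
{\it Step 2: concentration at a point.} After an affine change of the primal coordinates we may assume that $0\in\X$, $G(0)=I$ and $T:=D^3\Omega(0)\ne0$. Let $\sigma$ be the Lebesgue density of $\rho^\X$. Given nonzero $\zeta_1,\zeta_2\in C_c^\infty(\R^d)$ with disjoint supports, let $\phi_i^\epsilon(x)=\epsilon\zeta_i(x/\epsilon)$. As $\epsilon\to0$,
\[
\Theta_i^\epsilon(\epsilon z)\to Z_i(z):=T(D\zeta_i(z),D\zeta_i(z),\cdot)
\]
uniformly, with supports in a fixed compact set. Let $\Pi_0$ be the projection of $L^2(\R^d;\R^d)$ onto the closure of the gradients. We claim that, whenever $\Theta^\epsilon(\epsilon\,\cdot)\to Z$ in this sense,
\begin{equation}\label{eq:blowup}
\epsilon^{-d}\|\Pi_\rho\Theta^\epsilon\|_\rho^2\to\sigma(0)\|\Pi_0Z\|_{L^2}^2.
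\end{equation}
Fix $\eta>0$. By the Helmholtz decomposition on $\R^d$, there are $\chi\in C_c^\infty(\R^d)$ and a divergence-free $V\in C_c^\infty(\R^d;\R^d)$ with
\[
\|\Pi_0Z-D\chi\|_{L^2}+\|Z-\Pi_0Z-V\|_{L^2}<\eta.
\]
For small $\epsilon$, the projection $\Pi_\rho$ fixes $\Gamma^\epsilon=\grad(\epsilon\chi(x/\epsilon))$ and annihilates $\sigma(0)\sigma(x)^{-1}V(x/\epsilon)$. The sum of these two fields is within $\epsilon^{d/2}(\sigma(0)^{1/2}\eta+o(1))$ of $\Theta^\epsilon$ in $L^2(\rho)$. The same bound therefore holds for $\|\Pi_\rho\Theta^\epsilon-\Gamma^\epsilon\|_\rho$. Since $\epsilon^{-d}\|\Gamma^\epsilon\|_\rho^2\to\sigma(0)\|D\chi\|^2_{L^2}$ and $\eta$ is arbitrary, \eqref{eq:blowup} follows. By polarization and \eqref{eq:disjoint},
\begin{equation}\label{eq:limit}
\epsilon^d\,\fK(\phi_1^\epsilon,\phi_2^\epsilon)\to\frac{\langle\Pi_0Z_1,Z_2\rangle_{L^2}}{4\sigma(0)\|D\zeta_1\|^2_{L^2}\|D\zeta_2\|^2_{L^2}}.
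\end{equation}

\smallskip
{\it Step 3: both signs occur.} Choose $\xi\in\R^d$ with $T(\xi,\xi,\cdot)\ne0$ and a nonzero $\chi\in C_c^\infty(\R^d)$, and let $\zeta_1(z)=n^{-1}\chi(z)\sin(n\xi\cdot z)$. Then
\[
\bar Z:=\int Z_1\,\dd z\to\tfrac12\,T(\xi,\xi,\cdot)\int\chi^2\,\dd z\quad\text{as }n\to\infty.
\]
Fix $n$ with $\bar Z\ne0$. Let $\zeta_2=\zeta_1(\cdot-Re)$, where $e$ is a unit vector and $R$ is large. Outside the support of $Z_1$, the field $\Pi_0Z_1$ is the convolution of $Z_1$ with the Hessian of the fundamental solution of the Laplacian, namely $(|z|^2I-d\,z\otimes z)/(|\mathbb S^{d-1}||z|^{d+2})$. Therefore
\[
\langle\Pi_0Z_1,Z_2\rangle_{L^2}=\frac{|\bar Z|^2-d\,(\bar Z\cdot e)^2}{|\mathbb S^{d-1}|R^d}+O(R^{-d-1}).
\]
As $d\ge2$, we can fix $R$ so that this is positive for some $e\perp\bar Z$ and negative for $e=\bar Z/|\bar Z|$. By \eqref{eq:limit}, for small $\epsilon$ the curvature exceeds $k$ for the first choice of $e$ and is below $k$ for the second. For fixed $\epsilon$, the expression \eqref{eq:disjoint} is continuous in $e$ on the connected set $\mathbb S^{d-1}$. So it takes the value $k$.
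\end{proof}

\begin{remark}
Since $\fK=\fK^*$ on the planes we constructed, the theorem also holds for the symmetrized curvature $\frac12(\fK+\fK^*)$ of Opozda \cite{O15}. This settles the variant of the question in \cite[Remark 4.15]{KRW}. In particular, for the Kullback-Leibler divergence on a simplex of dimension at least two, none of these curvatures is bounded below.
\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}
The Pythagorean defect of the Bregman-Wasserstein divergence is governed by the circulation $\fC$, which is always nonnegative, and not by the sectional curvature, which in general has no sign. We leave two questions open.
\begin{itemize}
\item The constant in the upper bound comes from a compactness argument and a maximal inequality. It is not explicit, and we do not know whether it can be made independent of $d$ when, say, $\mu_1^\X$ is the standard Gaussian.
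\item Example \ref{eg:sharp} shows that \eqref{eq:lower} is optimal when $\kappa=1$. We do not know the best dependence on $\kappa$.
\end{itemize}

\appendix
\section{Proofs of the rigidity and maximal estimates}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:rigidity}]
We may assume that $\A_Q(|U-Du|)<\infty$. By \eqref{eq:line} it suffices to prove
\begin{equation}\label{eq:reduced}
I_Q(U)-U(z)\cdot(z'-z)\ge\frac{r^2}{4L^3}-Cr\fint_Q|U-Du|.
\end{equation}
Replace $P_i$ by $e\mapsto(P_i(z+re)-P_i(z))/r$, and $u$ by $e\mapsto(u(z+re)-rU(z)\cdot e)/r^2$. This preserves $L$-chains and divides both sides of \eqref{eq:reduced} by $r^2$. So we may assume that $z=0$, $r=1$ and $P_i(0)=0$.

Suppose that no constant works. Then there are normalized data with
\[
I_{Q_n}(U_n)<\frac1{4L^3}-n\fint_{Q_n}|U_n-Du_n|.
\]
All the maps $P_{i,n}$ are $L^3$-Lipschitz, so $|I_{Q_n}(U_n)|\le4L^3$. Hence $\int_{Q_n}|U_n-Du_n|\to0$.

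Extend the $P_{i,n}$ to $L^3$-Lipschitz maps on $\R^d$. Along a subsequence they converge locally uniformly to maps $P_i$, their derivatives converge weak-$*$ in $L^\infty$, and $z_n'\to z'$ with $|z'|=1$. By Blaschke's selection theorem we may also assume that $\overline{Q_n}$ converges in the Hausdorff metric to a compact convex set $Q$. Then $0,z'\in Q$ and $|Q|\ge1/\theta$. By convexity, each compact subset of the interior $Q^\circ$ lies in $Q_n$ for large $n$, and ${\bf 1}_{Q_n}\to{\bf 1}_Q$ in $L^1$. With $U=P_3$ it follows that
\begin{equation}\label{eq:contra}
I_Q(U)=\lim_nI_{Q_n}(U_n)\le\frac1{4L^3}.
\end{equation}

On $Q^\circ$ the limit maps satisfy \eqref{eq:chain}. The forms $P_i\cdot\dd P_{i+1}$ are closed there in the sense of distributions, since a product of a uniformly convergent sequence and a weak-$*$ convergent sequence converges weak-$*$. Also $Du_n\to U$ in $L^1_{\mathrm{loc}}(Q^\circ)$, so $U$ is curl-free. Thus $U=Du$ for some $u\in C^{1,1}(Q^\circ)$, which extends continuously to $Q$.

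Let $J_i=DP_i$, so that $J_0=I$. For Lipschitz maps the distributional exterior derivative of $P_i\cdot\dd P_{i+1}$ is $\sum_k\dd P_i^k\wedge\dd P_{i+1}^k$, as one sees by mollification. So $J_i^\top J_{i+1}$ is symmetric a.e.\ in $Q^\circ$. At a.e.\ point, \eqref{eq:chain} gives
\[
J_ie\cdot J_{i+1}e\ge L^{-1}|J_ie|^2,\qquad e\in\R^d.
\]
By induction $|J_ie|\ge L^{-i}|e|$. Hence each $J_i$ is invertible, and
\[
J_{i+1}J_i^{-1}=J_i^{-\top}(J_i^\top J_{i+1})J_i^{-1}
\]
is symmetric positive definite. The product of these three matrices is $J_3=D^2u$, which is symmetric. By Lemma \ref{lem:wigner} it is positive definite. Together with $|J_3e|\ge L^{-3}|e|$, this gives $D^2u\ge L^{-3}I$ a.e.

So $u$ is $L^{-3}$-strongly convex on $Q$. Since $U$ is continuous on $Q$ and $U(0)=0$, we conclude that
\[
I_Q(U)=u(z')-u(0)\ge\frac1{2L^3},
\]
which contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maximal}]
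Let $\varrho$ be as in Definition \ref{def:round}, so that $K$ is the interior of $\{\varrho>0\}$. Let $\mathsf M$ be the centered Hardy-Littlewood maximal function of $\varrho^{1/2}E\,{\bf 1}_K$. Put $E^\sharp=C_0\varrho^{-1/2}\mathsf M$ on $K$, with $C_0=C_0(d,\theta)$ to be chosen. The norm bound follows from the boundedness of the maximal operator on $L^2(\R^d)$.

Given distinct $z,z'\in K$, let $\zeta_0\in\{z,z'\}$ be a point at which $\varrho$ takes the smaller of its two values, and let $\ell=\varrho(\zeta_0)$. Define
\[
Q=K\cap K_\ell\cap\overline B(z,r).
\]
Up to a null set, $Q$ contains $z+\frac r{\diam K_\ell}(K_\ell-z)$, whose volume is at least $r^d/\theta$. So $Q$ is admissible.

Fix $\zeta\in\{z,z'\}$ and $0<\tau\le1$, and write $\varrho(\zeta)=\ell e^{\lambda}$ with $\lambda\ge0$. The set $Q'=\zeta+\tau(Q-\zeta)$ has volume at least $\tau^dr^d/\theta$ and lies in both $\overline B(\zeta,2\tau r)$ and $\overline B(\zeta_0,2r)$. By log-concavity, $\varrho\ge\ell e^{\lambda(1-\tau)}$ on $Q'$. Therefore
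\[
\fint_{Q'}E\le C(d,\theta)\,\ell^{-1/2}e^{-\lambda(1-\tau)/2}\min\big\{\mathsf M(\zeta),\ \tau^{-d}\mathsf M(\zeta_0)\big\}.
\]
If $\lambda\tau\le1$, then $\ell^{-1/2}e^{-\lambda(1-\tau)/2}\le e^{1/2}\varrho(\zeta)^{-1/2}$, and we use the first term of the minimum. If $\lambda\tau>1$, then $\tau^{-d}e^{-\lambda(1-\tau)/2}\le\tau^{-d}e^{-(1-\tau)/(2\tau)}\le C(d)$, and we use the second. For a suitable $C_0$, both cases give $\fint_{Q'}E\le E^\sharp(z)+E^\sharp(z')$.
\end{proof}

\end{document}
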